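# Combined Weights in Active Measurement: A Short Proof of the 9/8 Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Active measurement averages a sequence of unbiased estimates whose variances fall at an unknown rate. Hamilton, Lai, Zhao, Maji and Sheldon showed that, under their variance model, one fixed choice of weights always comes within a factor $9/8$ of the optimal variance. Their proof passes through a constrained optimization problem, Descartes' rule of signs and a computer algebra expansion. We prove the full result with one algebraic identity and one summation by parts, using no calculus, case analysis or computation. The same argument covers variance profiles that level off.

## 1 Introduction

An adaptive Monte Carlo method produces estimates of unequal quality, and the user must decide how to average them. Inverse variance weights are optimal, but the variances are unknown. It is therefore useful to have fixed weights that are nearly optimal in many situations at once.

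For example, suppose that a scientist counts birds in a photograph by labeling tiles one at a time, with a detector guiding the random choice of the next tile. Later estimates are better because fewer tiles remain and because the detector has been retrained. Hamilton et al. [2] model the variance at step $\tau$ as proportional to $\tau^{-y}/w_\tau$. The known nondecreasing sequence $w_\tau$ describes the first effect, and the unknown exponent $y\in[0,1]$ describes the second. Their Proposition 4, which we take as the main theorem of that paper, says that the weights $w_\tau\sqrt\tau$ lose at most a factor $9/8$ in variance.

We give a short proof of this theorem for every positive nondecreasing $w$, every $y\in[0,1]$ and every number of steps. The result is stated as Proposition 2 and proved in § A.2. The only inequality quoted in that proof is $2\sqrt{ab}\le a+b$, which is strict when $a\ne b$.

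## 2 Active measurement

We use the setting of [2]. A finite set $\Omega$ of $N$ units carries values $f(s)\ge0$. Write $F(S)=\sum_{s\in S}f(s)$. The target is $F(\Omega)$.

Before step $\tau$, the units in a set $\mathcal D_\tau\subsetneq\Omega$ have been labeled. A strictly positive distribution $q_\tau$ on $\Omega\setminus\mathcal D_\tau$ is chosen using the information gathered so far. One draws $s_\tau\sim q_\tau$, forms

$$
\hat F_\tau=F(\mathcal D_\tau)+\frac{f(s_\tau)}{q_\tau(s_\tau)},
$$

and sets $\mathcal D_{\tau+1}=\mathcal D_\tau\cup\{s_\tau\}$. For deterministic weights $\alpha_\tau$ with nonzero sum, the estimate after $t$ steps is

$$
\hat F_{1:t}=\sum_{\tau=1}^t\bar\alpha_\tau\hat F_\tau,
\qquad
\bar\alpha_\tau=\frac{\alpha_\tau}{\alpha_1+\dots+\alpha_t}.
$$

Unmarked sums below run over $1\le\tau\le t$. We write $\sigma_\tau^2=\operatorname{Var}[\hat F_\tau]$ and assume $0<\sigma_\tau^2<\infty$, as the variance model requires. The following facts are standard [2, 5], and we include their proof for completeness.

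**Proposition 1.** *The estimate $\hat F_{1:t}$ is unbiased and has variance $\sum\bar\alpha_\tau^2\sigma_\tau^2$. The smallest possible variance is $\operatorname{Var}_{\rm opt}=\big(\sum\sigma_\tau^{-2}\big)^{-1}$, attained at $\alpha_\tau=\sigma_\tau^{-2}$.*

## 3 Related work

The constant $9/8$ is due to Owen and Zhou [4], who treated the case $w_\tau\equiv1$. They reduce to $y=1$ by convexity and show that the variance ratio increases with $t$, using estimates for $t>7$ and direct computation for $t\le7$.

The only earlier proof we know for general $w$ is that of Hamilton et al. [2, § A.4]. After the same convexity step, they use summation by parts to write the normalized $w$ as a mixture of uniform distributions on tails of $\{1,\dots,t\}$. They bound sums of square roots by integrals and maximize over all mixtures. Stationarity conditions and Descartes' rule of signs reduce the problem to two components. The remaining case is settled by using computer algebra to obtain a twenty-term polynomial in five variables and then regrouping its terms. We keep the summation by parts but apply it to an inequality that is *linear* in $w$, which removes the optimization and everything after it.

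Both of our steps use classical ideas. The first is the usual identity behind Chebyshev's sum inequality [3]. The second is a discrete form of the following case of Pólya's inequality [5]: for nonnegative nondecreasing $\varphi$ on $[0,T]$,

$$
\int_0^T\varphi(x)\,dx\int_0^T x\,\varphi(x)\,dx\le\frac98\left(\int_0^T\sqrt x\,\varphi(x)\,dx\right)^2 .
$$

The method of integrating by parts against a weighted square belongs to the same tradition. See [6] for generalizations of Pólya's inequality and [7] for finite-difference analogues.

The non-strict form of our second step can also be deduced from Pólya's inequality. Take $\varphi=0$ on $[0,\frac12]$ and $\varphi=w_\tau$ on $(\tau-\frac12,\tau+\frac12]$, and use concavity of the square root as in [4, Proposition 1]. We therefore do not claim a new moment inequality. Our contribution is this connection, which neither [2] nor [4] uses, and a direct discrete proof that relies on none of these results.

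## 4 Weighting schemes

**Combined weights.** The square root rule of [4] uses $\alpha_\tau=\sqrt\tau$ to account for adaptation. The LURE scheme of [1], as written in [2], uses $\alpha_\tau=w_\tau=1/\big((N-\tau)(N-\tau+1)\big)$ for $\tau<N$ to account for the shrinking pool. The combined weights of [2] are the product

$$
\alpha_\tau^{\rm COMB}=w_\tau\sqrt\tau .
$$

We write $\hat F_{1:t}^{\rm COMB}$ for the resulting estimate. The guarantee holds for any positive nondecreasing $w$.

**Proposition 2** (Hamilton et al. [2, Proposition 4]). *Let $0<w_1\le w_2\le\cdots$, and suppose $\sigma_\tau^2=c\,\tau^{-y}/w_\tau$ with $c>0$ and $y\in[0,1]$. Then, for every $t\ge1$,*

$$
R:=\frac{\operatorname{Var}[\hat F_{1:t}^{\rm COMB}]}{\operatorname{Var}_{\rm opt}}<\frac98 .
$$

*In particular, $\sup_{t\ge1}\sup_{y\in[0,1]}R\le 9/8$.*

**Idea of the proof.** Put $A=\sum w_\tau$, $B=\sum w_\tau\sqrt\tau$ and $C=\sum w_\tau\tau$. Chebyshev's identity gives $R\le AC/B^2$, so we need $9B^2-8AC>0$. This expression is the discriminant of the quadratic

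$$
A\lambda^2-3B\lambda+2C=\sum w_\tau\big(\lambda^2-3\lambda\sqrt\tau+2\tau\big),
$$

so it suffices to make the quadratic negative at one point. For $\lambda=\sqrt{t+1}$, each bracket is smaller than the corresponding increment of a nonnegative sequence that starts and ends at zero. Such increments have a nonpositive sum against any nondecreasing weights.

**Beyond power laws.** The detectors in [2] eventually stop improving, and a single power law does not describe this behavior. Our proof uses only two monotonicity properties of $\tau^{-y}$, so it covers this situation too.

**Proposition 3.** *Let $0<w_1\le w_2\le\cdots$, and suppose $\sigma_\tau^2=v_\tau/w_\tau$, where $v_\tau>0$ is nonincreasing and $\tau v_\tau$ is nondecreasing. Then $R<9/8$ for every $t\ge1$.*

One example is a variance floor, $v_\tau=a+b\tau^{-y}$ with $a,b>0$ and $y\in[0,1]$. Another is a plateau, $v_\tau=1/\min(\tau,k)$, which Owen and Zhou [4, § 6] examined numerically for $w_\tau\equiv1$.

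**Sharpness.** As observed in [4], the choice $w_\tau\equiv1$ and $y=1$ gives

$$
R=\frac{t^2(t+1)}{2\big(\sum\sqrt\tau\big)^2}\longrightarrow\frac98\qquad(t\to\infty),
$$

since $\sum\sqrt\tau\sim\frac23t^{3/2}$. Restricting the model to the LURE weights does not improve the constant. Indeed, for fixed $t$ the ratio $R$ is continuous in $w$ and unchanged by rescaling $w$, and $N^2w_\tau\to1$ as $N\to\infty$.

## 5 Conclusions, Limitations, Future Work

The $9/8$ guarantee for combined weights follows from Chebyshev's identity and a summation by parts. Taking $w_\tau\equiv1$ also gives a proof of the Owen–Zhou bound with no numerical checks.

The guarantee depends on the variance model, and it does not cover weights estimated from the samples. We do not revisit the separate results of [2] on variance estimation and confidence intervals. A natural next question is whether an equally short argument handles the general exponent ranges considered in [4, § 7].

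## A Proofs of the theoretical results

### A.1 Proof of Proposition 1

**Proposition 1.** *The estimate $\hat F_{1:t}$ is unbiased and has variance $\sum\bar\alpha_\tau^2\sigma_\tau^2$. The smallest possible variance is $\operatorname{Var}_{\rm opt}=\big(\sum\sigma_\tau^{-2}\big)^{-1}$, attained at $\alpha_\tau=\sigma_\tau^{-2}$.*

*Proof.* Given everything that precedes the draw of $s_\tau$, the mean of $\hat F_\tau$ is $F(\mathcal D_\tau)+F(\Omega\setminus\mathcal D_\tau)=F(\Omega)$. Hence $\hat F_\tau$ is unbiased and uncorrelated with every earlier estimate, which gives the first claim. By Cauchy–Schwarz,

$$
1=\Big(\sum\bar\alpha_\tau\Big)^2\le\Big(\sum\bar\alpha_\tau^2\sigma_\tau^2\Big)\Big(\sum\sigma_\tau^{-2}\Big),
$$

with equality when $\alpha_\tau=\sigma_\tau^{-2}$. ∎

### A.2 Proof of Proposition 2

**Proposition 2.** *Let $0<w_1\le w_2\le\cdots$, and suppose $\sigma_\tau^2=c\,\tau^{-y}/w_\tau$ with $c>0$ and $y\in[0,1]$. Then $R<9/8$ for every $t\ge1$. In particular, $\sup_{t\ge1}\sup_{y\in[0,1]}R\le 9/8$.*

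*Proof.* Let $A=\sum w_\tau$, $B=\sum w_\tau\sqrt\tau$ and $C=\sum w_\tau\tau$. Substituting the weights and variances into Proposition 1 gives $B^2R=\big(\sum w_\tau\tau^{1-y}\big)\big(\sum w_\tau\tau^{y}\big)$.

*Step 1: $R\le AC/B^2$.* Expanding both products,

$$
AC-B^2R=\sum_{1\le i<j\le t}w_iw_j\,(j^y-i^y)(j^{1-y}-i^{1-y})\ge0 .
$$

*Step 2: $AC/B^2<9/8$.* Put $\lambda=\sqrt{t+1}$ and $H_\tau=\tau\big(\lambda-\sqrt{\tau+1}\big)^2$, so that $H_\tau\ge0$ and $H_0=H_t=0$. Since $\sqrt{\tau(\tau+1)}<\tau+\frac12$, for $1\le\tau\le t$ we have

$$
H_\tau-H_{\tau-1}
=\lambda^2+2\tau-2\lambda\sqrt\tau\,\Big(\sqrt{\tau(\tau+1)}-\tau+1\Big)
>\lambda^2+2\tau-3\lambda\sqrt\tau .
$$

Multiply by $w_\tau$ and sum by parts:

$$
\lambda^2A+2C-3\lambda B
<\sum_{\tau=1}^t w_\tau(H_\tau-H_{\tau-1})
=\sum_{\tau=1}^{t-1}(w_\tau-w_{\tau+1})H_\tau\le0 .
$$

Hence $3\lambda B>\lambda^2A+2C\ge2\lambda\sqrt{2AC}$, and so $9B^2>8AC$. ∎

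### A.3 Proof of Proposition 3

**Proposition 3.** *Let $0<w_1\le w_2\le\cdots$, and suppose $\sigma_\tau^2=v_\tau/w_\tau$, where $v_\tau>0$ is nonincreasing and $\tau v_\tau$ is nondecreasing. Then $R<9/8$ for every $t\ge1$.*

*Proof.* Keep $A$, $B$ and $C$ as in § A.2. Now $B^2R=\big(\sum w_\tau\tau v_\tau\big)\big(\sum w_\tau/v_\tau\big)$, and Step 1 becomes

$$
AC-B^2R=\sum_{1\le i<j\le t}w_iw_j\Big(\frac1{v_j}-\frac1{v_i}\Big)(jv_j-iv_i)\ge0 .
$$

Step 2 does not involve the variances, so $R\le AC/B^2<9/8$. ∎
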